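# Interaction Models under Local Privacy: Optimal Rates and the Number of Rounds

Claude

*Autonomous unpublished manuscript*

Suppose $Y$ is bounded and $\mathbf X$ has an unknown density on $[0,1]^M$ that is bounded away from zero and infinity. Take a hierarchical model with two or more maximal terms, each involving $d$ variables, and let $d_1$ be the largest number of variables in two terms together. The target is the best approximation $\mu^*$ in this model to the regression function, and its components have smoothness $p$. Stone (1991) obtained the $L_2$ rate $n^{-p/(2p+d)}$ when $p>(d_1-d)/2$. We show that if each individual gives one $\alpha$-locally private report, this rate requires $e^\alpha$ to be at least of order $n^{d/(2p+d)}$. At that privacy level, a single round of reports attains the rate if and only if Stone's inequality holds. For $\alpha\le1$ and any fixed number $R$ of rounds, the optimal rate is $(n\alpha^2)^{-p/D_R}$ up to a logarithmic factor, where $D_R=2d+\max\{2p,(d_1-d)/R\}$. The lower bounds hold even when the model is correct.

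*Key words and phrases.* ANOVA decomposition, local differential privacy, interactivity, minimax lower bound, piecewise polynomials.

## 1. Introduction

A regression function of six variables might be approximated by a sum such as
$$\mu^*(\mathbf x)=h_1(x_1,x_2,x_3)+h_2(x_4,x_5,x_6).\tag{1}$$
Two integers are attached to such a model. One is the number $d$ of variables in a term, and the other is the number $d_1$ of variables that two terms can involve together. In (1), $d=3$ and $d_1=6$.

Stone (1991) showed that least squares splines with $J\asymp n^{1/(2p+d)}$ knots per axis estimate $\mu^*$ as accurately as a single function of $d$ variables can be estimated. The integer $d_1$ is absent from his rate but present in his hypotheses. To control the Gram matrix he requires $J^{d_1}=o(n^{1-\delta})$ for some $\delta>0$, which amounts to
$$p>(d_1-d)/2.\tag{2}$$
Matrix concentration inequalities now give this control when $J^d\log J=o(n)$ [see Chen and Christensen (2015)]. Thus (2) appears to be a by-product of the proof.

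The rate itself cannot be improved, but one can ask how little access to the data it needs. We study this question when individuals randomize their data before reporting them, and find that (2) is then an exact boundary. When it holds, one round of reports gives the $d$-dimensional private rate. When it fails, no one-round method does so at any fixed privacy level.

For smaller $p$ the statistician must ask questions that depend on earlier answers. We determine what each further round of questions is worth: $R$ rounds give the $d$-dimensional exponent exactly when $p\ge(d_1-d)/(2R)$.

For example, fix $\alpha\le 1$ and let the terms in (1) be Lipschitz. Ignoring logarithms, the best mean integrated squared error is $n^{-2/9}$ with one round and $n^{-1/4}$ with two. For an additive model with $p=1/6$, it is $n^{-1/9}$, $n^{-2/15}$ and $n^{-1/7}$ with one, two and three rounds.

## 2. Statement of results

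Let $\mathcal S$ be a collection of subsets of $\{1,\ldots,M\}$ that contains every subset of each of its members, and let $\mathcal S^*$ consist of its maximal members. We assume throughout that $\mathcal S^*$ has at least two members, all of size $d$. Put
$$d_1=\max_{r,s\in\mathcal S}\#(r\cup s),\qquad k=d_1-d,$$
so that $1\le k\le d$. The model with all interactions of order $d<M$ has $k=\min(d,M-d)$.

Fix $M_1,M_2>1$ and $M_3>0$.

**CONDITION A.** $\mathbf X$ has a density $f$ on $[0,1]^M$ with $M_1^{-1}\le f\le M_2$, and $|Y|\le1$.

Write $\mu(\mathbf x)=E(Y\mid\mathbf X=\mathbf x)$. Let $\mathcal H$ be the space of sums of square integrable functions of $\mathbf x_s=(x_l)_{l\in s}$, $s\in\mathcal S$, and let $\mu^*$ be the projection of $\mu$ onto $\mathcal H$ in $L_2(f)$. By Lemma 1 of Stone (1991), there is a unique decomposition $\mu^*=\sum_{s\in\mathcal S}\mu_s^*$ in which $\mu_s^*$ depends on $\mathbf x_s$ and is orthogonal in $L_2(f)$ to all functions of any proper subset of these variables.

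Write $p=m+\beta$, with $m\ge0$ an integer and $0<\beta\le1$. Let $|h|_p$ be the largest Hölder constant, with exponent $\beta$, of the derivatives of $h$ of order $m$.

**CONDITION B.** $\|\mu_s^*\|_\infty\le M_3$ and $|\mu_s^*|_p\le M_3$ for $s\in\mathcal S$.

Let $\mathcal P$ be the class of distributions satisfying both conditions. Each of $n$ individuals holds an independent observation from a member of $\mathcal P$.

A *channel* $Q$ is a Markov kernel from observations to a standard Borel space of reports. It is *$\alpha$-private* if $Q(\cdot\mid v)\le e^\alpha Q(\cdot\mid v')$ for all observations $v,v'$. In an *$R$-round protocol*, each individual reports at most once, through an $\alpha$-private channel. The respondents in a round, and their channels, may depend on public randomness and on the reports of earlier rounds. A one-round protocol is also called noninteractive.

Let $\|\cdot\|$ be the $L_2$ norm for Lebesgue measure, which is equivalent to the norm of $L_2(f)$. Define
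$$\mathcal E_R=\inf\ \sup_{\mathcal P}E\|\hat\mu-\mu^*\|^2,$$
where the infimum is over $R$-round protocols and estimates based on them. Put
$$\kappa=e^{-\alpha}(e^\alpha-1)^2,\qquad N=n\kappa,\qquad \rho=n^{-2p/(2p+d)}+N^{-2p/(2p+2d)}.$$
Thus $N\asymp n\alpha^2$ for $\alpha\le1$ and $N\asymp ne^\alpha$ for $\alpha\ge1$.

Positive constants $c,C$ may depend on $M,\mathcal S,p,M_1,M_2,M_3$ and, in Theorem 2, on $R$. They never depend on $n$ or $\alpha$. We assume that $n$ and $N$ exceed such a constant.

**THEOREM 1.** *Let $\alpha>0$.*

(i) *For every $R$, $\mathcal E_R\ge c\rho$.*

(ii) *If $p>k/2$, then $\mathcal E_1\le C\rho$.*

(iii) *If $p=k/2$, then $\mathcal E_1\ge c(N/\log N)^{-2p/(2p+2d)}$. If $p<k/2$, then $\mathcal E_1\ge cN^{-2p/(d+d_1)}$.*

Since $\mathcal E_R$ is nonincreasing in $\alpha$, Theorem 1 has the following consequence.

**COROLLARY 1.** *Whatever the number of rounds, $\mathcal E_R=O(n^{-2p/(2p+d)})$ requires $e^\alpha$ to be at least of order $n^{d/(2p+d)}$. If $e^\alpha\asymp n^{d/(2p+d)}$, then $\mathcal E_1=O(n^{-2p/(2p+d)})$ if and only if (2) holds. If $\alpha$ is fixed, then $\mathcal E_1=O(n^{-2p/(2p+2d)})$ if and only if (2) holds.*

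**THEOREM 2.** *Fix $R\ge1$, let $0<\alpha\le1$, and put $D_R=2d+\max\{2p,k/R\}$. Then*
$$cN^{-2p/D_R}\le\mathcal E_R\le(\log N)^C\,N^{-2p/D_R}.$$

**COROLLARY 2.** *For $\alpha\le1$, the smallest fixed $R$ such that $\mathcal E_R=N^{-2p/(2p+2d)+o(1)}$ is $\lceil(d_1-d)/(2p)\rceil$. Up to that number, each added round improves the risk by a power of $N$.*

All the lower bounds use distributions with $\mu=\mu^*$ and $Y=\pm1$, whereas the upper bounds allow $\mu\ne\mu^*$. It matters that $f$ is unknown. If $f$ is known, inequality (10) below gives risk $O(\rho)$ in one round for every $p$. We have not determined the logarithmic factor in Theorem 2.

For a single function of $d$ variables, private regression was studied by Berrett, Györfi and Walk (2021). Györfi and Kroll (2022) obtained the exponent $2p/(2p+2d)$ for $p\le1$ without interaction. Theorem 1(i) is a standard bound of this type [see also Duchi, Jordan and Wainwright (2018)].

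Interaction is known to help in other private problems. These include learning [Kasiviswanathan et al. (2011); Dagan and Feldman (2020)], sparse mean estimation [Acharya et al. (2022)] and estimation of a quadratic functional [Butucea, Rohde and Steinberger (2023)]. The last is the closest nonparametric precedent, and it compares one round with interactive protocols. Joseph, Mao and Roth (2020) separate successive numbers of rounds for a pointer-chasing problem. We know of no earlier determination of the minimax exponent for every number of rounds in a nonparametric problem where that exponent varies.

## 3. Proofs

Several ingredients come from earlier work. Lemma 1 is a chi-square contraction bound of the kind used by Acharya, Canonne and Tyagi (2020). Simchowitz, El Alaoui and Recht (2018) bounded, round by round, what can be learned about a planted vector. Our recursion follows that plan, using mutual information as in Russo and Zou (2016). Random signs on overlapping bumps appear in Aronow and Lopatto (2026). The channel in Lemma 4 is the unary encoding of Wang et al. (2017). Lemma 7 adapts randomized and noisy power iteration [Halko, Martinsson and Tropp (2011); Hardt and Price (2014)].

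We call $\xi$ *subgaussian with parameter* $\gamma$ if $E\exp(\xi^2/\gamma^2)\le2$.

We begin with the lower bounds. Let $\lambda$ be the distribution under which $\mathbf X$ is uniform and $Y$ is an independent fair sign. A distribution with $Y=\pm1$ has $\lambda$-density $F=f(1+y\mu)$. Our examples have $f\ge1/2$ and $|\mu|\le1/2$, so $F\ge1/4$. Let $Z^i$ consist of the public randomness and the reports of the first $i$ rounds, and let $P_F^i$ be its distribution.

**LEMMA 1.** *For each protocol and each $i\ge1$, there is a measure $\pi_i$ of mass at most $n$, determined by $Z^{i-1}$ and carried by functions $a$ with $\|a\|_\infty\le e^\alpha-1$ and $\int a^2d\lambda\le\kappa$, for which the following holds. Put*
$$H_i(\Delta)=\int\Big(\int\Delta a\,d\lambda\Big)^2\pi_i(da).$$
*Then, for densities $F,F'\ge1/4$,*
$$\mathrm{KL}(P_F^i\,\|\,P_{F'}^i)\le4E_FH_i(F-F').\tag{3}$$
*If $\Delta_1,\Delta_2,\ldots$ are orthogonal in $L_2(\lambda)$ with squared norms at most $v$, then $\sum_jH_i(\Delta_j)\le Nv$.*

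PROOF. Given a channel $Q$, let $\nu$ be its output distribution under $\lambda$. Write the $\nu$-density of $Q(\cdot\mid\mathbf x,y)$ at $\zeta$ as $1+a_\zeta(\mathbf x,y)$. For $\nu$-almost every $\zeta$, the function $1+a_\zeta$ has $\lambda$-mean one and essential range in some interval $[t,te^\alpha]$. Hence $|a_\zeta|\le e^\alpha-1$ and $\int a_\zeta^2d\lambda\le(1-t)(te^\alpha-1)\le\kappa$.

Under $F'$ the output has $\nu$-density at least $1/4$. The chi-square divergence between the two output distributions is therefore at most $4\int(\int(F-F')a_\zeta\,d\lambda)^2\nu(d\zeta)$, and it dominates their Kullback–Leibler divergence.

Let $\pi_i$ be the sum of the $\nu$-distributions of $a_\zeta$ over the channels used in the first $i$ rounds. Individuals who have not yet reported have data independent of the past, so the chain rule gives (3). The last assertion is Bessel's inequality. □

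Below, $\omega$ is a vector of independent fair signs, and $\omega^j$ is $\omega$ with sign $j$ reversed.

**LEMMA 2.** *Let $F_\omega\in\mathcal P$ have regression functions $\mu_\omega\in\mathcal H$. Suppose at least $cJ^d$ of the signs $j$ are associated with disjoint sets $A_j$ such that $\int_{A_j}(\mu_\omega-\mu_{\omega^j})^2\ge cJ^{-2p-d}$ for all $\omega$. Suppose also that, for a given protocol, the average of $\mathrm{KL}(P^R_\omega\|P^R_{\omega^j})$ over $\omega$ and these $j$ is at most $1/2$. Then every estimate has maximum risk at least $c'J^{-2p}$.*

PROOF. This is Assouad's argument. The risks on $A_j$ under $\omega$ and $\omega^j$ add up to at least
$$\tfrac12\big[1-\mathrm{TV}(P_\omega^R,P_{\omega^j}^R)\big]\int_{A_j}(\mu_\omega-\mu_{\omega^j})^2.$$
By Pinsker's inequality the average total variation distance is at most $1/2$. Sum over $j$ and average over $\omega$. □

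Fix a nonzero $C^\infty$ function $\chi$ supported in $(0,1)$, with $|\chi|\le1$ and $\int\chi=0$. For a grid cube $I$ of side $1/J$ in some of the variables, let $\chi_I$ be the product of copies of $\chi$ rescaled to the sides of $I$. An empty product is one. The symbol $\epsilon$ denotes a sufficiently small positive constant.

To check Condition B we use one observation. If $\mathbf X_s$ is uniform, a function of $\mathbf x_s$ that integrates to zero in each of its variables has the orthogonality required of $\mu_s^*$.

PROOF OF THEOREM 1(i) AND (iii). Choose disjoint sets $r\in\mathcal S^*$ and $s\in\mathcal S$ with $\#s=k$. Put $g_\omega=\sum_I\omega_I\chi_I$, the sum being over the $J^d$ cubes in the variables $\mathbf x_r$.

For (i), take $f=1$ and $\mu=\epsilon J^{-p}g_\omega$. The changes in $F$ caused by reversing single signs are orthogonal, have squared norms at most $CJ^{-2p-d}$, and depend on $\omega$ only through a sign. By Lemma 1 the average divergence is at most $CNJ^{-2p-2d}$. It is also at most the divergence for the raw sample, which is at most $CnJ^{-2p-d}$. Apply Lemma 2 with $J$ a large multiple of $\min\{N^{1/(2p+2d)},n^{1/(2p+d)}\}$.

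For (iii), let $\theta\in\{1,\ldots,J\}^k$ have largest entry $|\theta|$. Put $\gamma_\theta=\cos(2\pi\theta\cdot\mathbf x_s)$ and $\delta=\epsilon(|\theta|/J)^p$, and take
$$f=1+\delta g_\omega\gamma_\theta,\qquad \mu=\epsilon|\theta|^{-p}\big(\gamma_\theta-\tfrac12\delta g_\omega\big).$$
Both $\mathbf X_r$ and $\mathbf X_s$ are uniform. The nonzero components of $\mu$ are thus $\epsilon|\theta|^{-p}\gamma_\theta$ and $-\frac12\epsilon^2J^{-p}g_\omega$, and Conditions A and B hold. Since $2\gamma_\theta^2=1+\gamma_{2\theta}$,
$$f\mu=\epsilon|\theta|^{-p}\big(\gamma_\theta+\tfrac12\delta g_\omega\gamma_{2\theta}-\tfrac12\delta^2g_\omega^2\gamma_\theta\big).$$
The function $g_\omega^2$ does not depend on $\omega$. Reversing $\omega_I$ therefore changes $F$ by $\pm\delta\Delta_{I\theta}$, where
$$\Delta_{I\theta}=\chi_I\big(2\gamma_\theta+\epsilon|\theta|^{-p}y\gamma_{2\theta}\big).$$
As $I$ and $\theta$ vary, these functions are orthogonal and have squared norms at most $5J^{-d}$.

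The form $H_1$ depends only on the public randomness. Hence $\iota_\theta=J^{-d}\sum_IEH_1(\Delta_{I\theta})$ does not depend on $F$, and $\sum_\theta\iota_\theta\le5NJ^{-2d}$. Choose $\theta$ to minimize $|\theta|^{2p}\iota_\theta$. The average divergence is then at most
$$4\delta^2\iota_\theta\le\frac{CN}{J^{2p+2d}\sum_{\theta'}|\theta'|^{-2p}}.$$
The last sum is at least $c\log J$ if $2p=k$, and at least $J^{k-2p}$ if $2p<k$. Apply Lemma 2 with $J$ a large multiple of $(N/\log N)^{1/(2p+2d)}$ or of $N^{1/(2d+k)}$, respectively. □

For $R$ rounds we use a chain of $R+1$ random functions, each of which is hard to learn until a neighbor has been learned. The next lemma gives this structure to $f$ and $f\mu$ simultaneously while keeping $\mu$ in the model.

**LEMMA 3.** *Let $0<\delta\le1/(4R)$ and $\Psi=\sum_{t=0}^R\delta^t\tau_t$. There is a polynomial*
$$\Phi=1+\sum_{t=0}^{R-1}h_t(\tau_0,\ldots,\tau_{t-1})\,\tau_t\tau_{t+1},$$
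*in which each $h_t$ is affine in each variable and has coefficients of total absolute value at most $2\delta$, with the following property. Let the $\tau_t$ be independent bounded random variables with mean zero and variance one, and let $E_t$ average over $\tau_t$. Then each of $\Phi$ and $\Phi\Psi$ is a sum $G_0+\cdots+G_R$, where $G_t$ is a fixed polynomial in $\tau_0,\ldots,\tau_t$ and*
$$E_tG_t=E_{t-1}G_t=0,\qquad 1\le t\le R.\tag{4}$$

PROOF. Put $\Phi_t=1+\sum_{u<t}h_u\tau_u\tau_{u+1}$, with $\Phi_{-1}=1$, and $\Psi_t=\sum_{u\le t}\delta^u\tau_u$. With $h_R=0$, consider the equations
$$h_t=-\delta\Phi_{t-1}-\delta^2h_{t+1}\big|_{\tau_t=0},\qquad0\le t<R.\tag{5}$$
Measure $(h_t)$ by the largest $\ell_1$ norm of a coefficient vector. The right side of (5) is an affine map with Lipschitz constant at most $R\delta+\delta^2\le1/2$, and its value at zero has norm $\delta$. So (5) has a solution of norm at most $2\delta$.

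In each case, let $G_0$ be the conditional expectation given $\tau_0$, and let the later $G_t$ be the martingale differences. For $\Phi$ we get $G_{t+1}=h_t\tau_t\tau_{t+1}$, which satisfies (4). For $\Phi\Psi$, backward induction gives
$$E(\Phi\Psi\mid\tau_0,\ldots,\tau_t)=\Phi_t\Psi_t+\delta^{t+1}h_t\tau_t.$$
Therefore
$$G_{t+1}=\big(\delta^{t+1}\Phi_t+h_t\tau_t\Psi_t+\delta^{t+2}h_{t+1}\big)\tau_{t+1}+\delta^{t+1}h_t\tau_t(\tau_{t+1}^2-1).$$
It follows that $E_tG_{t+1}=\delta^t\big(\delta\Phi_{t-1}+h_t+\delta^2h_{t+1}|_{\tau_t=0}\big)\tau_{t+1}$, which vanishes by (5). □

PROOF OF THE LOWER BOUND IN THEOREM 2. In view of Theorem 1(i), it suffices to obtain the bound $cJ^{-2p}$ with $J\asymp N^{1/(2d+k/R)}$.

*The distributions.* Choose $r,s\in\mathcal S^*$ with $\#(r\cup s)=d_1$. Let $J$ be a multiple of $2^{R+2}$, and put $J_t=2^{-t-1}J$ for $0\le t\le R$. Take a $C^\infty$ function $\psi$, supported in $(-1,1)$ and equal to one on $[-1/4,1/4]$, with $\sum_{j\in\mathbb Z}\psi^2(x-j)=1$. Define
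$$\psi_{tj}(x)=\sum_{l\in\mathbb Z}(-1)^l\psi(Jx-j-lJ_t),\qquad1\le j\le J_t.$$
Since $J_t\ge2$, the summands have disjoint supports, and so $\sum_j\psi_{tj}^2=1$. A shift by $2^{-t-1}$ reverses the sign of $\psi_{tj}$.

For $\mathbf j\in\{1,\ldots,J_t\}^k$, let $\psi_{t\mathbf j}$ be the corresponding tensor product. It is taken in the variables $\mathbf x_{r\setminus s}$ for even $t$ and in $\mathbf x_{s\setminus r}$ for odd $t$.

The grid of side $1/J$ in $\mathbf x_{r\cap s}$ divides $[0,1]^M$ into $J^{d-k}$ slabs $W$. On $W$, put
$$\tau_t=\sum_{\mathbf j}\omega_{Wt\mathbf j}\psi_{t\mathbf j},\qquad f=\Phi(\tau_0,\ldots,\tau_R),\qquad\mu=\epsilon J^{-p}\chi_W\Psi(\tau_0,\ldots,\tau_R).$$
At each point, the $\tau_t$ are independent, have mean zero and variance one, and are bounded by $2^k$. Fix $\delta$ so small that $\max(1/2,M_1^{-1})\le f\le M_2$.

Any nonempty product of distinct $\tau_t$ with odd indices integrates to zero in each variable of $\mathbf x_{s\setminus r}$. Indeed, the factors have period one, and if $t$ is the smallest index, a shift by $2^{-t-1}$ reverses $\tau_t$ and preserves the others. The analogous statement holds for even indices.

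Every nonconstant monomial of $\Phi$ contains indices of both parities. Hence $f$ is a density under which $\mathbf X_r$ and $\mathbf X_s$ are uniform. It follows that $\mu_r^*$ and $\mu_s^*$ are the parts of $\mu$ with even and odd $t$. They are smooth, with derivatives of order $i\le m+1$ bounded by $C\epsilon J^{i-p}$, so Condition B holds.

The signs with $t=R$ satisfy the separation hypothesis of Lemma 2 on the disjoint sets $W\cap\{|\psi_{R\mathbf j}|=1\}$. It remains to bound their average divergence.

*The recursion.* Fix $W$, write $S=NJ^{-2d}$, and put
$$\mathcal I(t,i)=\sum_{\mathbf j}E\,\mathrm{KL}\big(P_\omega^i\,\|\,P^i_{\omega^{Wt\mathbf j}}\big).$$
Then $\mathcal I(t,0)=0$. We claim that
$$\mathcal I(t,i)\le CS\Big[1+\max_{u\ge t-1}\mathcal I(u,i-1)\Big],\qquad t,i\ge1.\tag{6}$$

Let $\omega_u=(\omega_{Wu\mathbf j})_{\mathbf j}$, and let $\bar\omega_u$ consist of all the other signs. Because the signs are independent, the chain rule bounds the conditional mutual information $I(\omega_u;Z^i\mid\bar\omega_u)$ by the sum, over the signs in $\omega_u$, of the information about one sign given all the rest. Convexity of the divergence then gives
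$$I(\omega_u;Z^i\mid\bar\omega_u)\le\mathcal I(u,i).\tag{7}$$

On $W$ we have $F=\Phi+y\epsilon J^{-p}\chi_W\Phi\Psi$. By Lemma 3, $F=G_0+\cdots+G_R$, where the terms are uniformly bounded and satisfy (4) at each point. Reversing $\omega_{Wt\mathbf j}$ changes $F$ by $\sum_{t'=t}^R\Delta_{\mathbf jt'}$, where $\Delta_{\mathbf jt'}$ is the change in $G_{t'}$.

Fix $t'$, and let $u$ be the member of $\{t'-1,t'\}$ whose parity differs from that of $t$. Then $u\ge t-1$, and $\Delta_{\mathbf jt'}$ has mean zero over $\omega_u$. Expanding in products of these signs,
$$\Delta_{\mathbf jt'}=\sum_{A\ne\emptyset}\omega_u^A\,g_A,\qquad\omega_u^A=\prod_{\mathbf j'\in A}\omega_{Wu\mathbf j'},$$
where $g_A$ depends only on $\bar\omega_u$ and $|g_A|\le C$.

The function $g_A$ vanishes except at points of $W$ where $\psi_{t\mathbf j}\prod_{\mathbf j'\in A}\psi_{u\mathbf j'}\ne0$. Since $t$ and $u$ refer to disjoint groups of variables, this set has measure at most $CJ^{-(d-k)}J^{-2k}=CJ^{-d-k}$.

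Each set $A$ that occurs has at most $2^k$ members, and each index lies in boundedly many such sets. There are thus at most $CJ^k$ of them, and they fall into boundedly many classes of pairwise disjoint sets. Within a class, the $\omega_u^A$ are independent fair signs.

Now fix $\bar\omega_u$ and a function $a$ with $|a|\le e^\alpha-1\le2\alpha$. By Hoeffding's inequality within each class and the triangle inequality across classes, $\int\Delta_{\mathbf jt'}a\,d\lambda$ is subgaussian in $\omega_u$ with a parameter $\gamma$ satisfying $\gamma^2=C\alpha^2J^{-2d-k}$. By Jensen's inequality, for each fixed value of $\pi_i$,
$$E_{\omega_u}\exp\big\{H_i(\Delta_{\mathbf jt'})/(n\gamma^2)\big\}\le2.$$

Apply the inequality $E_P\xi\le\mathrm{KL}(P\|Q)+\log E_Qe^\xi$ conditionally on $\bar\omega_u$. Take $P$ to be the joint distribution of $(\omega_u,Z^{i-1})$ and $Q$ the product of its marginals. With (7), this gives
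$$EH_i(\Delta_{\mathbf jt'})\le n\gamma^2\big[\log2+\mathcal I(u,i-1)\big].$$
Finally, use $H_i(\sum_{t'}\Delta_{\mathbf jt'})\le R\sum_{t'}H_i(\Delta_{\mathbf jt'})$ and (3), and sum over the at most $J^k$ values of $\mathbf j$. This proves (6).

By induction on $i$, (6) gives $\mathcal I(t,i)\le C(1+S)^i$ for $t\ge i$. The average divergence for the signs with $t=R$ is therefore at most $C(1+NJ^{-2d})^RJ^{-k}$. This is at most $1/2$ when $J$ is a large multiple of $N^{1/(2d+k/R)}$, and Lemma 2 applies. □

We turn to the upper bounds.

**LEMMA 4.** *Let $U=U(\mathbf X,Y)$ be a vector with $\|U\|_1\le1$, and put $b^2=4+16/\kappa$. There is an $\alpha$-private channel whose output can be written as $U'+V$, where:*

(a) *$E(U'\mid\mathbf X,Y)=U$, and $U'$ has at most one nonzero coordinate, which lies in the support of $U$ and is bounded by $b$;*

(b) *$V$ has independent, identically distributed, symmetric coordinates that are bounded by $b$ and have variance $8/\kappa$.*

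PROOF. Put $q=1/(e^\alpha+1)$, so that $b=1/(\frac12-q)$. Draw independent Bernoulli$(q)$ bits $B_{i+},B_{i-}$ for each coordinate $i$. With probability $|U_i|$ select the bit indexed by $(i,\operatorname{sign}U_i)$, and with the remaining probability select none. Replace the selected bit by a fair coin, and call the resulting bits $B'$. Report $b(B'_{i+}-B'_{i-})_i$.

The likelihood ratio of $B'$ to $B$ lies between $1/[2(1-q)]$ and $1/(2q)$. These bounds have ratio $e^\alpha$, so the channel is private. Properties (a) and (b) hold with $V_i=b(B_{i+}-B_{i-})$. □

Averaging $n'$ such reports estimates $EU$. When $\alpha\le1$, every linear functional of the error with Euclidean norm one is subgaussian with parameter $C/\sqrt{n'\kappa}$.

From now on $L_0\le L\le J$ are powers of two. Let $\mathcal G_{sL}$ be the space of functions of $\mathbf x_s$ that are polynomials of degree at most $m$ in each variable on each grid cube of side $1/L$. Let $\Pi_{sL}$ be the Lebesgue projection onto it. The normal equations involve the operators
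$$T_rg=\Pi_{rJ}(fg),\qquad r\in\mathcal S^*.$$

Let $\mathcal F$ be the set of sums $\sum_{s\in\mathcal S}h_s(\mathbf x_s)$ with $\|h_s\|_\infty\le M_3$ and $|h_s|_p\le M_3$. Assign each member of $\mathcal S$ to a maximal set containing it. Grouping the Lebesgue ANOVA components accordingly gives a linear, orthogonal decomposition $g=\sum_{s\in\mathcal S^*}g^{(s)}$ on $\mathcal H$.

For $g\in\mathcal F-\mathcal F$ we have $\|g^{(s)}\|_\infty+|g^{(s)}|_p\le C$, so $\|g^{(s)}-\Pi_{sL}g^{(s)}\|_\infty\le CL^{-p}$. Put $g_{sL_0}=\Pi_{sL_0}g^{(s)}$ and, for $L>L_0$, $g_{sL}=(\Pi_{sL}-\Pi_{s,L/2})g^{(s)}$. Then
$$\|g_{sL_0}\|\le\|g\|,\qquad\|g_{sL_0}\|_\infty\le C,\qquad\|g_{sL}\|_\infty\le CL^{-p}\quad(L>L_0).\tag{8}$$

Our estimates have three ingredients:

- a preliminary estimate $\tilde\mu\in\mathcal F$;
- estimates $\hat b_r$ of $T_r(\mu^*-\tilde\mu)$;
- estimates $\hat T_{rsL}$ of the restriction of $T_r$ to $\mathcal G_{sL}$.

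Put $\hat T_rg=\sum_{s,L}\hat T_{rsL}g_{sL}$. Choose $\hat\mu$ to minimize $\sum_r\|\hat b_r-\hat T_r(h-\tilde\mu)\|$ over $h\in\mathcal F$, to within $J^{-p}$. Write
$$\varepsilon_0=\sum_r\|\hat b_r-T_r(\mu^*-\tilde\mu)\|,\qquad\varepsilon(g)=\sum_r\|(\hat T_r-T_r)g\|.$$
For $g\in\mathcal F-\mathcal F$,
$$\varepsilon(g)\le CJ^{-p}+\sum_{r,s,L}\|(\hat T_{rsL}-T_r)g_{sL}\|.\tag{9}$$

**LEMMA 5.** *Under Conditions A and B,*
$$\|\hat\mu-\mu^*\|\le C\big[J^{-p}+\varepsilon_0+\varepsilon(\hat\mu-\tilde\mu)+\varepsilon(\mu^*-\tilde\mu)\big].\tag{10}$$

PROOF. With $g=\hat\mu-\mu^*$,
$$M_1^{-1}\|g\|^2\le\sum_r\langle fg,g^{(r)}\rangle\le\sum_r\langle T_rg,g^{(r)}\rangle+CJ^{-p}\|g\|.$$
Since $\|g^{(r)}\|\le\|g\|$, we get $\|g\|\le C(\sum_r\|T_rg\|+J^{-p})$. Comparing the criterion at $\hat\mu$ and at $\mu^*\in\mathcal F$ gives
$$\sum_r\|T_rg\|\le2\varepsilon_0+\varepsilon(\hat\mu-\tilde\mu)+\varepsilon(\mu^*-\tilde\mu)+J^{-p}.\quad\square$$

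To obtain $\hat b_r$, let $(\phi_i)$ be the orthonormal basis of $\mathcal G_{rJ}$ formed by Legendre polynomials on the cubes. Since $\mu-\mu^*$ is orthogonal to $\mathcal H$ in $L_2(f)$, the coefficients of $T_r(\mu^*-\tilde\mu)$ are $E[(Y-\tilde\mu(\mathbf X))\phi_i(\mathbf X)]$. The vector inside this expectation has $\ell_1$ norm at most $CJ^{d/2}$. Rescale it and apply Lemma 4 to a fixed fraction of the individuals. If $\kappa\le CJ^d$, this gives
$$E\varepsilon_0^2\le CJ^{2d}/N.\tag{11}$$

To obtain $\hat T_{rsL}$, fix $r,s\in\mathcal S^*$ and $L$, and put $j=\#(s\setminus r)\le k$. The grid of side $1/J$ in $\mathbf x_{r\cap s}$ defines $J^{d-j}$ slabs $W$. Let $\mathcal U$ and $\mathcal V$ be the restrictions of $\mathcal G_{rJ}$ and $\mathcal G_{sL}$ to $W$, with the inner product of the uniform distribution on $W$. Their dimensions are $K=(m+1)^dJ^j$ and $K'=(m+1)^dL^j$. Their orthonormal Legendre bases satisfy $\sum_i|\phi_i|\le C\sqrt K$ and $\sum_i|\phi'_i|\le C\sqrt{K'}$.

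On $W$, the operator $T_r$ acts as the map $A=A_W:\mathcal V\to\mathcal U$ defined by
$$\langle u,Av\rangle=J^{d-j}E[u(\mathbf X)v(\mathbf X)1_W(\mathbf X)].$$
Estimates $\hat A_W$ for all the slabs therefore define $\hat T_{rsL}$.

On each cube, $|Av|$ is bounded by a constant times the average of $|fv|$ there. As $v$ does not depend on $\mathbf x_{r\setminus s}$, this is at most $C\|v\|$. The same reasoning applies to $A^*$. Thus
$$\|Av\|_\infty\le C\|v\|,\qquad\|A^*u\|_\infty\le C\|u\|,\qquad\|A\|_{\rm HS}\le C.\tag{12}$$
The Hilbert–Schmidt bound follows from the first bound, which gives $\sum_i(A\phi_i')^2\le C$ pointwise.

We use two kinds of query. Each takes $n'$ new respondents and serves all slabs at once. Put
$$\sigma^2=\frac{J^{2d-j}L^j}{n'\kappa}.$$

A *matrix query* applies Lemma 4 to the vector with coordinates $\phi_i\phi'_{i'}1_W/(C\sqrt{KK'})$. After rescaling, it gives unbiased estimates $\tilde A_W$. When $\alpha\le1$, $\langle u,(\tilde A-A)v\rangle$ is subgaussian with parameter $C\sigma$ for unit vectors $u,v$.

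A *vector query* starts from public functions $v=v_W\in\mathcal V$ and applies Lemma 4 to the coordinates $\phi_iv_W1_W/(C\sqrt K\|v_W\|_\infty)$, with $0/0=0$. After rescaling, it returns $Av+\xi$. When $\alpha\le1$, $\langle u,\xi\rangle$ is conditionally subgaussian with parameter $C\sigma\|v\|_\infty/\sqrt{K'}$ for unit $u$. The same holds for $A^*$, with $K$ and $K'$ interchanged.

Write $\xi\lesssim a$ if $\xi\le(\log N)^Ca$ outside an event of probability at most $C\exp(-c\log^2N)$. Any $N^C$ such bounds with common constants hold simultaneously. For operators, $\|\cdot\|$ is the operator norm.

**LEMMA 6.** *If $\kappa\le C\min(J^d,n')$, then $E\|\tilde A-A\|^2\le C\sigma^2K$. If $\alpha\le1$, then $\|\tilde A-A\|\lesssim\sigma\sqrt K$.*

PROOF. The second bound follows from the subgaussian property and a union bound over $1/4$-nets of the two unit spheres, each having at most $9^K$ points.

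For the first, treat $U'$ and $V$ separately. The block of $U'$ belonging to $W$ vanishes unless $\mathbf X\in W$. Its contribution to the error therefore has mean squared Hilbert–Schmidt norm at most $Cb^2J^dL^j/n'\le C\sigma^2K$.

The averages of $V$ form a $K\times K'$ matrix $\bar V$ with independent, identically distributed, symmetric entries. These have variance $v=8/(n'\kappa)$ and fourth moment at most $3v^2+b^2v/n'^2\le Cv^2$. For such a matrix, with $K'\le K$, Theorem 2 of Latała (2005) gives $E\|\bar V\|\le C\sqrt K(E\bar V_{11}^4)^{1/4}$. The Hoffmann-Jørgensen inequality [Ledoux and Talagrand (1991), Chapter 6] gives
$$E\|\bar V\|^2\le C\big[(E\|\bar V\|)^2+E\max\bar V_{ii'}^2\big]\le CKv.$$
Multiplying by the squared scale factor $CJ^{2(d-j)}KK'$ completes the proof. □

PROOF OF THEOREM 1(ii). By decreasing $\alpha$ if necessary, we may assume $\kappa\le n^{d/(2p+d)}$. This changes $\rho$ by at most a factor of two. Take $J\asymp N^{1/(2p+2d)}$, $L_0=1$ and $\tilde\mu=0$. Then $\kappa\le CJ^d$.

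Put $\gamma=p-k/2>0$. For each $r,s,L$, make one matrix query with $n'\asymp nL^{-\gamma}$. These sample sizes are summable over dyadic $L$, and $n'\ge cnJ^{-2p}\ge c\kappa$.

By (8), the square of a summand in (9) is at most $CL^{-2p}$ times the average of $\|\tilde A_W-A_W\|^2$ over the slabs. Lemma 6 and Minkowski's inequality give
$$\Big[E\sup_{g\in\mathcal F}\varepsilon^2(g)\Big]^{1/2}\le CJ^{-p}+C\frac{J^d}{\sqrt N}\sum_LL^{-p+k/2+\gamma/2}\le CJ^{-p}.$$
No query depends on any report, so one round suffices. Now apply (10) and (11). □

By (12), $A$ has few large singular values. Further rounds allow their directions to be found.

**LEMMA 7.** *Let $\alpha\le1$, $R\ge2$, $J\le N$ and $N^{-C}\le\eta\le1$, and put $\ell=\lceil\eta^{-2}\log^2N\rceil$. Suppose*
$$\sigma\sqrt{K/K'}\le N^{-c}\eta^{R+1},\qquad\sqrt K\sigma^R\le(\log N)^C\eta^{R-1}.\tag{13}$$
*Then $2R\ell+1$ queries, made in $R$ rounds, give estimates with $\max_W\|\hat A_W-A_W\|\lesssim\eta$.*

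PROOF. It suffices to treat one slab. Start from a standard Gaussian vector $v_0=\xi_0$. Make one vector query per round to obtain
$$v_t=A_tv_{t-1}+\xi_t,\qquad 1\le t\le R,$$
where the $A_t$ alternate between $A$ and $A^*$, and $A_R=A$. Let $K_t$ be the dimension of the space containing $v_t$. Define $\sigma_0=1$ and $\sigma_t=\sigma(\sigma_{t-1}+K_{t-1}^{-1/2})$. By (13), $\sigma_t\le2\sigma\le1$ for $t\ge1$.

We claim that, for each fixed unit vector $u$,
$$|\langle u,\xi_t\rangle|\lesssim\sigma_t,\qquad\|v_t\|_\infty\lesssim1+\sqrt{K_t}\,\sigma_t.\tag{14}$$
The first bound is clear for $t=0$, and for $t\ge1$ it follows from the second at $t-1$. Applied to the basis vectors, it gives $\|\xi_t\|_\infty\lesssim\sqrt{K_t}\sigma_t$. For $i<t$, (12) shows that each point value of $A_t\cdots A_{i+1}\xi_i$ is a linear functional of $\xi_i$ with norm at most $C$. A bounded number of points per cube controls the supremum norm, so
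$$\|A_t\cdots A_{i+1}\xi_i\|_\infty\lesssim\sigma_i.\tag{15}$$
Adding these bounds proves the second part of (14). Since $\sigma_R\le\sigma^R+R\sigma/\sqrt{K'}$, (13) also gives $\|\xi_R\|\lesssim\eta^{R-1}$.

Run $\ell$ independent copies of this iteration in parallel, and let $\Gamma$ be the matrix whose columns are the final vectors. Then
$$\Gamma=B\Omega+E_1+E_2,$$
where $B=A_R\cdots A_1$ and $\Omega$ is standard Gaussian. The matrix $E_1$ contains the propagated errors of rounds $1,\ldots,R-1$, and $E_2$ contains the errors of round $R$. Note that $BB^*=(AA^*)^R$.

By (15), the columns of $E_1$ have norm $\lesssim\sigma$. The diagonal entries of $E_2^*E_2$ are $\lesssim\eta^{2R-2}$. By independence of the copies and (14), its other entries are $\lesssim\sigma\eta^{R-1}$ in absolute value. As $\ell\sigma\lesssim\eta^{R-1}$, bounding row sums gives
$$\|E_1\|+\|E_2\|\lesssim\eta^{R-1}.\tag{16}$$

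Let $\Sigma$ be the diagonal matrix of the $h$ singular values of $A$ that exceed $\eta$, and let the columns of $\Theta$ be the corresponding left singular vectors. By (12), $h\le C\eta^{-2}$. Write
$$\Gamma=\Theta\Sigma^RG+\Gamma',\qquad G=\Sigma^{-R}\Theta^*\Gamma,\qquad\Gamma'=(I-\Theta\Theta^*)\Gamma.$$

We use two Gaussian matrix bounds, each valid with probability at least $1-e^{-t^2/2}$. First, a standard Gaussian $h\times\ell$ matrix has least singular value at least $\sqrt\ell-\sqrt h-t$ [Davidson and Szarek (2001), Theorem II.13]. Second, for fixed $B'$,
$$\|B'\Omega\|\le\|B'\|_{\rm HS}+\|B'\|(\sqrt\ell+t)$$
[Halko, Martinsson and Tropp (2011), Propositions 10.1 and 10.3]. We take $t=\sqrt\ell/4$.

The matrix $\Sigma^{-R}\Theta^*B$ has orthonormal rows, so its product with $\Omega$ is standard Gaussian. The remaining part of $G$ has entries $\lesssim\sigma\eta^{-R}$ in absolute value, and hence norm $\lesssim\sqrt{h\ell}\,\sigma\eta^{-R}\le C\sqrt\ell N^{-c}$. Outside the exceptional events, $G$ therefore has a right inverse $G^+$ with $\|G^+\|\le4/\sqrt\ell\le4\eta$.

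The operator $B'=(I-\Theta\Theta^*)B$ has norm at most $\eta^R$ and Hilbert–Schmidt norm at most $C\eta^{R-1}$. With (16), this gives $\|\Gamma'\|\lesssim\eta^{R-1}$. Consequently
$$\|\Gamma G^+\Sigma^{1-R}-\Theta\Sigma\|=\|\Gamma'G^+\Sigma^{1-R}\|\lesssim\eta.$$
If $P$ is the projection onto the column space of $\Gamma$, it follows that $\|(I-P)A\|\lesssim\eta$. This conclusion is immediate when $h=0$.

The same construction with $A^*$ in place of $A$ gives a projection $P'$ of rank at most $\ell$ with $\|A(I-P')\|\lesssim\eta$. Obtain $\tilde A$ from a separate matrix query, and put $\hat A=P\tilde AP'$. Since $\tilde A$ is independent of $P$ and $P'$, bounding entries in orthonormal bases of their ranges gives
$$\|P(\tilde A-A)P'\|\lesssim\ell\sigma\lesssim\eta^{R-1}\le\eta.$$
The triangle inequality completes the proof. □

PROOF OF THE UPPER BOUND IN THEOREM 2. We show by induction on $R$ that there is an estimate $\hat\mu\in\mathcal F$ with $\|\hat\mu-\mu^*\|\lesssim N^{-p/D_R}$. Since $\mathcal F$ is bounded, the bound on the risk follows.

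Let $J$ be the largest power of two not exceeding $N^{1/D_R}$. Then
$$S=NJ^{-2d}\ge\max(J^{2p},J^{k/R}).$$
If $R=1$, take $L_0=1$ and $\tilde\mu=0$.

If $R\ge2$, let $L_0$ be the smallest power of two that is at least $J^{1-1/(R+4)}$. Obtain $\tilde\mu$ from a third of the individuals in the first $R-1$ rounds. Because $k\le d$,
$$1-\frac{D_R}{D_{R-1}}\le\frac{k/[R(R-1)]}{2k+k/(R-1)}=\frac1{R(2R-1)}\le\frac1{R+4}.$$
The induction hypothesis therefore gives $\|\tilde\mu-\mu^*\|\lesssim L_0^{-p}$.

In round $R$, use another third of the individuals for the $\hat b_r$. The subgaussian bound gives $\varepsilon_0\lesssim S^{-1/2}\le J^{-p}$.

Divide the last third equally among the $O(\log N)$ triples $(r,s,L)$. For each triple we show that, with $\eta=(L/J)^p$, we can achieve
$$\max_W\|\hat A_W-A_W\|\lesssim\eta.\tag{17}$$

Suppose first that $R=1$ or $j\le2p$. Then $S\ge J^{\max(2p,j)}$. A single matrix query has $\sigma^2K\lesssim L^j/S\le\eta^2$, so Lemma 6 gives (17).

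Suppose instead that $R\ge2$ and $j>2p$. We use Lemma 7 with $n'\asymp n/(\ell\log N)$, which exceeds one for large $N$ because $\eta^{-2}\le J^{2p}\le N^{p/(p+d)}$. Then $\sigma^2K/K'\lesssim\eta^{-2}/S$. Since $\eta\ge J^{-p/(R+4)}$,
$$\sigma\sqrt{K/K'}\,\eta^{-R-1}\lesssim J^{-p}\eta^{-R-2}\le J^{-2p/(R+4)}.$$
This gives the first condition in (13). For the second,
$$K\sigma^{2R}\eta^{2-2R}\lesssim J^jS^{-R}(L/J)^{jR-p(4R-2)}.$$
The right side is monotone in $L$. At $L=J$ it equals $J^jS^{-R}\le1$, and at $L=1$ it is at most $J^{(R-1)(2p-j)}\le1$. Thus (13) holds, and (17) follows.

By (8), (9) and (17), uniformly over $g\in\mathcal F-\mathcal F$,
$$\varepsilon(g)\lesssim J^{-p}+(L_0/J)^p\|g\|.$$
Lemma 5 now yields
$$\|\hat\mu-\mu^*\|\lesssim J^{-p}+(L_0/J)^p\big(\|\hat\mu-\mu^*\|+\|\tilde\mu-\mu^*\|\big).$$
If $R=1$, then $L_0=1$ and both norms on the right are bounded. If $R\ge2$, then $(L_0/J)^p\le CN^{-c}$, so the first of them can be absorbed into the left side, while the second is $\lesssim L_0^{-p}$. In either case $\|\hat\mu-\mu^*\|\lesssim J^{-p}$. □
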